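\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}
\def\bbZ{\mathbb Z}
\def\bbR{\mathbb R}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\def\ii{\mathrm i}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\begin{document}

\title[Approximate Linear Phaseless Sampling]{Approximate Linear Phaseless Sampling in Spline Spaces of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many phaseless samples are needed to recover $|f|^2$ linearly, for every $f$ in a complex spline space, when a relative error $\eps$ is allowed.
Exact linear recovery is known to require $m+1$ samples per simple knot, where $m$ is the degree.
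We prove that $Cd\log(1/\eps)$ samples suffice in any spline space of dimension $d$, with $C$ independent of the degree, the knots and their multiplicities.
The reconstruction amplifies noise by at most $3$, and the bound is optimal up to a factor of order $\log\log(1/\eps)$.
For integer knots and every sampling density, we find the exact exponential rate of the least possible error as $m\to\infty$.
The error decays exponentially if and only if the density exceeds $2$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper is concerned with the linear reconstruction of $|f|^2$ from its samples, where $f$ is a complex spline and a small error is tolerated.
The problem comes from comparing two known sampling rates, one for splines and one for bandlimited functions, which move apart as the degree grows.

The recovery of a vector from the moduli of its frame coefficients goes back to Balan, Casazza and Edidin \cite{BCE}.
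For real functions in shift-invariant and spline spaces, phaseless sampling was developed in \cite{CCSW,CJS,Sun1}.
Complex functions, which can be determined at best up to a phase and conjugation, are treated in \cite{CCS,CW,CWX}.

Sun \cite{Sun2} showed that the intensity $|f|^2$ of a complex spline can always be recovered by a linear formula.
To describe this result, fix a degree $m\ge1$, knots $t_0<\dots<t_k$ and multiplicities $1\le m_i\le m$, $0<i<k$.
Let $\cV$ be the space of real functions on $[t_0,t_k]$ spanned by the polynomials of degree at most $m$ and by
\[
 (x-t_i)_+^{m-l},\qquad 0<i<k,\quad 0\le l<m_i .
\]
Its dimension is $d=m+1+\sum_i m_i$.
Put $\cW=\cV+\ii\cV$, and let $\|\cdot\|$ be the supremum norm on $[t_0,t_k]$.
In \cite[Theorem 3.1]{Sun2}, Sun characterized the sequences $\{x_n:1\le n\le N\}$ which admit a formula
\[
 |f(x)|^2=\sum_{n=1}^N|f(x_n)|^2S_n(x),\qquad f\in\cW .
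\]
The least possible $N$ is $km+d$.
In particular, let
\[
 W_m=\Big\{\sum_{n\in\bbZ}c_n\varphi_m(\cdot-n):\,c_n\in\mathbb C\Big\},
\]
where $\varphi_m$ is the B-spline of degree $m$ with knots $0,1,\dots,m+1$.
Then $W_m|_{[0,k]}$ has dimension $k+m$ and needs $(m+1)k+m$ samples.

So the required density $m+1$ tends to infinity with the degree.
Yet the limits of such splines as $m\to\infty$ are functions with spectrum in $[-1/2,1/2]$, see \cite{Sch}.
For these functions $|f|^2$ has spectrum in $[-1,1]$, and any density above $2$ allows linear recovery.
This is also the density in Thakur's theorem on unsigned samples \cite{Th}.
The following example suggests how the two rates can be reconciled.

\begin{Example}\label{ex}\upshape
For odd $m$, the function
\[
 f(x)=\sum_{n\ge0}(2n+1)^{-m-1}\cos(2n+1)\pi x
\]
is an Euler spline and belongs to $W_m$. Its square is
\[
 f(x)^2=\tfrac12(1+\cos2\pi x)+3^{-m-1}(\cos2\pi x+\cos4\pi x)+O(5^{-m}).
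\]
Thus the part of $f^2$ with frequencies outside $[-1,1]$ is exponentially small.
Its main term has frequency $2$, which corresponds to the sampling density $4$.
\end{Example}

It is therefore natural to ask whether the degree still governs the number of samples once an error is allowed.
For arbitrary knots there is no Fourier analysis to suggest an answer.

\begin{Definition}
A sequence $E=\{x_n:1\le n\le N\}\subset[t_0,t_k]$ is an \emph{$\eps$-linear sampling sequence} for $|\cW|^2$ if there are bounded measurable functions $S_n$ such that
\begin{equation}\label{eq:def}
 \Big\||f|^2-\sum_{n=1}^N|f(x_n)|^2S_n\Big\|\le\eps\|f\|^2,\qquad f\in\cW .
\end{equation}
We write $e_N(\cW)$ for the infimum of all $\eps$ for which such a sequence with at most $N$ points exists.
\end{Definition}

Our main result is that the number of samples per degree of freedom is bounded in terms of the accuracy alone.

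\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
For every degree, all knots and multiplicities, and $0<\eps\le1/2$, there is an $\eps$-linear sampling sequence for $|\cW|^2$ with
\[
 N\le Cd\log(1/\eps).
\]
Moreover, the functions in \eqref{eq:def} can be chosen so that $\sum_n|S_n(x)|\le3$ for all $x$.
\end{Theorem}

Hence, if each value $|f(x_n)|^2$ is measured with an error at most $\nu$, then $|f|^2$ is recovered with an error at most $\eps\|f\|^2+3\nu$.
Our constant $C$ is large, and we have not tried to optimize it.
The dependence on $\eps$ is close to the best possible.

\begin{Theorem}\label{thm:lower}
For every sufficiently small $\eps>0$, there are spaces $\cW=W_m|_{[0,k]}$ of arbitrarily large dimension $d$ for which every $\eps$-linear sampling sequence satisfies
\[
 N\ge\frac d7\cdot\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
\end{Theorem}

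We do not know the exact order between these two bounds.
For integer knots and a fixed density $D$, however, we can determine the exact exponential rate of the error. Define
\[
 \rho(D)=
 \begin{cases}
 1,&0\le D\le2,\\[2pt]
 \max\Big\{\Big(\dfrac{4-D}{D}\Big)^2,\ \dfrac13\Big\},&2\le D\le4,\\[10pt]
 \max\Big\{\dfrac{2n+1-D}{D-1},\ \dfrac1{2n+1}\Big\},&2n\le D\le2n+2,\quad n=2,3,\dots.
 \end{cases}
\]
This function is positive, continuous and nonincreasing.

\begin{Theorem}\label{thm:rate}
For $D>0$, let $\underline e_m(D)$ and $\overline e_m(D)$ be the lower and upper limits of $e_{\lfloor Dk\rfloor}(W_m|_{[0,k]})$ as $k\to\infty$. Then
\[
 \lim_{m\to\infty}\underline e_m(D)^{1/m}=\lim_{m\to\infty}\overline e_m(D)^{1/m}=\rho(D).
\]
If $D<2$, then $\liminf_{m\to\infty}\underline e_m(D)>0$.
\end{Theorem}

Thus the threshold is the bandlimited density $2$. Beyond it, the rate improves in steps.
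The error is $3^{-m+o(m)}$ for all densities from $6-2\sqrt3\approx2.54$ to $4$, and it is $5^{-m+o(m)}$ for all densities from $13/3$ to $6$.
On these intervals additional samples do not change the rate, wherever they are placed.

Two further lines of work are related to Theorem~\ref{thm:main}.
The first concerns the approximate dimension of spaces of products.
Lu, Sogge and Steinerberger \cite{LSS} proved that the products of the first $n$ Laplacian eigenfunctions on a fixed compact manifold lie within $\eps$ of a space of dimension $O(n^{1+\delta}\eps^{-\delta})$, for each $\delta>0$.
Theorem~\ref{thm:main} is a statement of this kind which is linear in $d$, logarithmic in $1/\eps$, and uniform over all the spaces $\cW$.

The second is the discretization of the uniform norm, surveyed in \cite{DKT}.
Taking $\eps=1/4$ in Theorem~\ref{thm:main}, we get $O(d)$ points such that
\[
 \|f\|\le2\max_n|f(x_n)|,\qquad f\in\cW .
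\]
A general space of dimension $d$ may need exponentially many points for such an inequality, and with $O(d)$ points the factor may be of order $\sqrt d$, see \cite{KKT,KT}.
For splines, Demko \cite{De} obtained $d$ points and a factor which is independent of the knots but depends on the degree.

The rest of the paper has two parts.
Section 2 treats arbitrary knots. There we construct one partition into $O(d)$ intervals on which all splines in the unit ball of $\cV$ are close to polynomials of low degree, and we deduce Theorem~\ref{thm:main}.
Section 3 treats integer knots. It contains the proofs of Theorems~\ref{thm:lower} and~\ref{thm:rate}, and an explicit reconstruction formula which attains the rate $\rho(D)$.

\section{Linear Reconstruction in Spline Spaces with Arbitrary Knots}

The aim of this section is to prove Theorem~\ref{thm:main}.
We first collect some facts about splines with the largest possible number of sign changes.

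For $n\ge1$, let $X_n$ be the space of real splines of degree $n$ on $[t_0,t_k]$ with simple knots $t_1,\dots,t_{k-1}$.
Its elements are of class $C^{n-1}$, and its dimension is $n+k$.
Let $\sigma(u)$ be the number of sign changes of $u$, that is, the largest $s$ for which there are points $x_0<\dots<x_s$ with $u(x_{i-1})u(x_i)<0$, $1\le i\le s$.
For $u\in X_1$, this is the number of sign changes in the sequence $u(t_0),\dots,u(t_k)$.
For $u\in C^1$, the mean value theorem gives $\sigma(u')\ge\sigma(u)-1$. Hence
\begin{equation}\label{eq:sign}
 \sigma(u)\le n+k-1,\qquad u\in X_n .
\end{equation}
We say that $u$ is \emph{fully oscillating} in $X_n$ if equality holds.

The second part of the next lemma extends Laguerre's inequality for polynomials with real zeros to splines.
Its proof uses the classical polar derivative, see \cite{RS}.
A related fact is the logarithmic concavity of B-splines, due to Curry and Schoenberg \cite{CS}.

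\begin{Lemma}\label{lem:laguerre}
Let $u$ be fully oscillating in $X_n$.
\begin{enumerate}
\item[(i)] The function $u$ has exactly $n+k-1$ zeros.
If $n\ge2$, then $u'$ is fully oscillating in $X_{n-1}$, has exactly one zero strictly between any two consecutive zeros of $u$, and has no other zeros.
\item[(ii)] If $n\ge3$, then $nuu''\le(n-1)(u')^2$ on $[t_0,t_k]$.
In particular, $\log|u|$ is concave on every interval on which $u$ has no zero.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $n=1$, the values $u(t_i)$ are nonzero and alternate in sign, so $u$ has exactly $k$ zeros.
Let $n\ge2$. Then $\sigma(u')\ge n+k-2$, so $u'$ is fully oscillating and, by induction, has exactly $n+k-2$ zeros.
Since $u$ has at least $n+k-1$ zeros, the remaining assertions follow from Rolle's theorem.

(ii) Let $z_1<\dots<z_Z$ be the zeros of $u$, where $Z=n+k-1$.
By (i) they are simple, so the numbers $u'(z_i)$ alternate in sign. For $\xi\in\bbR$, put
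\[
 P_\xi(x)=nu(x)-(x-\xi)u'(x).
\]
This function is of class $C^{n-2}$, and the terms of degree $n$ cancel on each knot interval.
Hence $P_\xi\in X_{n-1}$, and $\sigma(P_\xi)\le Z-1$ by \eqref{eq:sign}.
If $\xi$ is not a zero of $u$, then the sequence
\begin{equation}\label{eq:seq}
 P_\xi(z_i)=(\xi-z_i)u'(z_i),\qquad 1\le i\le Z,
\end{equation}
has nonzero terms and at least $Z-2$ sign changes.

Let $J$ be a component of the set $\{u'\ne0\}$. By (i), it contains exactly one zero $z$ of $u$.
On $J$, define $\psi(x)=x-nu(x)/u'(x)$. Then
\[
 P_\xi=u'\cdot(\xi-\psi),\qquad \psi'=1-n+\frac{nuu''}{(u')^2}.
\]
In particular, $\psi(z)=z$ and $\psi'(z)<0$.

Assume that $\psi(x_1)<\psi(x_2)$ for some points $z\le x_1<x_2$ of $J$.
Replace $x_1$ by a minimum point of $\psi$ on $[z,x_2]$.
Then $\psi(x_1)<\min\{\psi(z),\psi(x_2)\}$ and $z<x_1<x_2$.
Choose a number $\xi$, not a zero of $u$, such that
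\[
 \psi(x_1)<\xi<\min\{\psi(z),\psi(x_2)\}.
\]
The values of $P_\xi$ at $z,x_1,x_2$ alternate in sign.
Inserting $P_\xi(x_1)$ and $P_\xi(x_2)$ in \eqref{eq:seq} therefore adds two sign changes.
This gives $\sigma(P_\xi)\ge Z$, a contradiction.

So $\psi$ is nonincreasing to the right of $z$.
The same argument for $u(-x)$ shows that it is nonincreasing to the left of $z$.
Thus the asserted inequality holds wherever $u'\ne0$, and by continuity everywhere.
\end{proof}

Next we show that logarithmic concavity of one derivative gives an exponentially good approximation with a bounded number of polynomial pieces.
For a compact interval $I$ and an integer $r\ge1$, let
\[
 a_r(g,I)=\min_{\deg p<r}\ \max_{x\in I}|g(x)-p(x)| .
\]
This is a seminorm in $g$, and it increases with $I$.

\begin{Lemma}\label{lem:hump}
Let $G$ be a compact interval and let $g\in C^r(G)$ be real with $|g|\le1$.
Suppose that, in the interior of $G$, the function $g^{(r)}$ has no zero and $\log|g^{(r)}|$ is concave.
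Then $G$ can be divided into at most $92$ intervals $I$ with $a_r(g,I)\le2^{-r}$.
\end{Lemma}

\begin{proof}
Put $u=|g^{(r)}|$ and cut $G$ at a maximum point of $u$. Then $u$ is monotone on each part.
After a translation and possibly a reflection, it suffices to divide $[0,\beta]$ into $46$ intervals when $u$ is nonincreasing on $[0,\beta]$.

Let $A=u(0)$, and let $\ell$ be the largest point of $(0,\beta]$ with $u(\ell)\ge Ae^{-r}$.
The $r$-th forward difference of $g$ at $0$ with step $\ell/r$ has modulus at most $2^r$.
It also equals $(\ell/r)^rg^{(r)}(\zeta)$ for some $\zeta\in(0,\ell)$. Hence
\[
 A\le(2er/\ell)^r .
\]
Divide $[0,\min\{3\ell,\beta\}]$ into $45$ equal intervals.
On each of them, the Taylor polynomial of degree $r-1$ at the midpoint has error at most
\[
 \frac{A}{r!}\Big(\frac{\ell}{30}\Big)^r\le\Big(\frac{e^2}{15}\Big)^r\le2^{-r},
\]
where we used $r!\ge(r/e)^r$.

If $3\ell<\beta$, then $u(\ell)=Ae^{-r}$, and concavity gives $u(y)\le Ae^{-ry/\ell}$ for $y\ge\ell$.
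At a point $x\in[3\ell,\beta]$, the Taylor polynomial at $\beta$ therefore has error at most
\[
 \int_x^\infty\frac{(y-x)^{r-1}}{(r-1)!}Ae^{-ry/\ell}\,dy
 =A\Big(\frac\ell r\Big)^re^{-rx/\ell}\le\Big(\frac2{e^2}\Big)^r\le2^{-r}.
\]
So $[3\ell,\beta]$ serves as the last interval.
\end{proof}

To make an arbitrary spline fully oscillating, we add to it the Chebyshev spline.
Its existence follows from the alternation theorem of Jones and Karlovitz \cite{JK}.

\begin{Proposition}[see \cite{De} and {\cite[Chapter XIII]{dB}}]\label{prop:cheb}
Let $d=m+k$. There are $T\in X_m$ and points $t_0\le y_1<\dots<y_d\le t_k$ such that $\|T\|=1$ and $T(y_i)=(-1)^i$ for $1\le i\le d$.
\end{Proposition}

These results give a good partition for each single spline.
The following theorem shows that one partition works for the whole space.

\begin{Theorem}\label{thm:partition}
For every integer $r\ge1$, there is a partition of $[t_0,t_k]$ into at most $1104\,d$ intervals $I$ such that
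\[
 a_{r+3}(f,I)\le3000\,r2^{-r}\|f\|,\qquad f\in\cV .
\]
\end{Theorem}

\begin{proof}
If $m\le r+2$, the knot intervals form such a partition. So let $m\ge r+3$.
We first assume that all knots are simple, so that $\cV=X_m$ and $d=m+k>r$.

Take $T$ and $y_i$ from Proposition~\ref{prop:cheb}, and set $y_0=t_0$ and $y_i=t_k$ for $i>d$.
The intervals
\[
 J=[y_q,y_{q+r}],\qquad q=0,r,2r,\dots,\lfloor d/r\rfloor r,
\]
cover $[t_0,t_k]$, and there are at most $2d/r$ of them. Fix a nondegenerate one.

\emph{Step 1. A partition for one function.}
Let $f\in\cV$ with $\|f\|\le1/2$, and put $g=T+f$.
Since $g$ alternates in sign at $y_1,\dots,y_d$, it is fully oscillating, and its $i$-th zero lies in $(y_i,y_{i+1})$.
By Lemma~\ref{lem:laguerre}(i), $g^{(r)}$ is fully oscillating in $X_{m-r}$, and its $i$-th zero lies in $(y_i,y_{i+r+1})$.
This zero can belong to $J$ only if $q-r\le i\le q+r-1$.
So the zeros of $g^{(r)}$ cut $J$ into at most $2r+1\le3r$ intervals.

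By Lemma~\ref{lem:laguerre}(ii), we can apply Lemma~\ref{lem:hump} to $g/2$ on each of them.
Hence $J$ has a partition, depending on $g$, into at most $276r$ intervals $I$ with
\begin{equation}\label{eq:single}
 a_r(g,I)\le2^{1-r}.
\end{equation}

\emph{Step 2. A partition for all functions.}
Put
\[
 K=552r,\qquad \eta=5K2^{-r},\qquad \omega(I)=\max\{a_r(f,I):\,f\in\cV,\ \|f\|\le1\}.
\]
We claim that $J$ does not contain $K$ intervals $I_1,\dots,I_K$ with disjoint interiors and $\omega(I_\nu)\ge\eta$.

Assume that it does. Choose $f_\nu\in\cV$ with $\|f_\nu\|\le1$ and $a_r(f_\nu,I_\nu)\ge\eta$.
For $s\in\{-1,1\}^K$, let
\[
 g_s=T+\frac1{2K}\sum_{\nu=1}^Ks_\nu f_\nu .
\]
If $s$ and $s'$ differ only in the $\nu$-th entry, then $g_s-g_{s'}=\pm f_\nu/K$.
So at least one of $a_r(g_s,I_\nu)$ and $a_r(g_{s'},I_\nu)$ is no less than $\eta/(2K)>2^{1-r}$.
Averaging over all $s$, we find one $s$ such that $a_r(g_s,I_\nu)>2^{1-r}$ for at least $K/2=276r$ indices $\nu$.

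Now apply Step 1 to $g_s$. By \eqref{eq:single}, each of these $I_\nu$ contains a division point in its interior.
But there are at most $276r-1$ division points. This proves the claim.

The quantity $\omega([x,y])$ vanishes for $y=x$ and is continuous in $y$.
To see the continuity, map $[x,y]$ affinely onto $[0,1]$ and use the equicontinuity of the unit ball of $\cV$.
Start at the left end of $J$. As long as the remaining interval has $\omega>\eta$, cut off an initial interval with $\omega=\eta$.
By the claim, this process ends with at most $K$ intervals, each with $\omega\le\eta$.
Doing so for every $J$, we obtain at most $2Kd/r=1104\,d$ intervals on which
\begin{equation}\label{eq:simple}
 a_r(f,I)\le2760\,r2^{-r}\|f\|,\qquad f\in\cV .
\end{equation}

\emph{Step 3. Multiple knots.}
For small $h>0$, replace each interior knot $t_i$ by the simple knots $t_i+lh$, $0\le l<m_i$.
The resulting space $\cV_h$ has dimension $d$.
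For $l<m_i\le m$, the divided difference of $t\mapsto(x-t)_+^m$ at $t_i,\dots,t_i+lh$ belongs to $\cV_h$.
As $h\to0$, it tends to $(-1)^l\binom ml(x-t_i)_+^{m-l}$ uniformly in $x$.
Hence there are linear maps $L_h:\cV\to\cV_h$ such that
\[
 \sup\{\|L_hf-f\|:\,f\in\cV,\ \|f\|\le1\}\to0 .
\]
By \eqref{eq:simple}, the partition constructed for $\cV_h$ has the required property for $\cV$ when $h$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be the least positive integer for which $\eta=3000\,r2^{-r}$ satisfies $24\eta\le\eps$.
Then $r=O(\log(1/\eps))$. Put $n=2r+4$, and take the partition from Theorem~\ref{thm:partition}.

Let $f=f_1+\ii f_2$ with $f_1,f_2\in\cV$ and $\|f\|\le1$.
On an interval $I$ of the partition, there are real polynomials $p_j$ of degree at most $r+2$ with $|f_j-p_j|\le\eta\le1$.
So $P=p_1^2+p_2^2$ has degree at most $n$ and
\[
 \big||f|^2-P\big|\le6\eta\quad\text{on }I .
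\]

We now use the discrete de la Vall\'ee Poussin sums. Identify $I$ with $[-1,1]$.
Let $F_n(\theta)=\sum_{|j|<n}(1-|j|/n)e^{\ii j\theta}\ge0$ be the Fej\'er kernel, let $\theta_j=2\pi j/(3n)$, and set
\[
 Uh(\cos\theta)=\frac1{3n}\sum_{j=0}^{3n-1}h(\cos\theta_j)\,(2F_{2n}-F_n)(\theta-\theta_j),\qquad 0\le\theta\le\pi .
\]
The Fourier coefficients of $2F_{2n}-F_n$ equal $1$ for $|j|\le n$ and vanish for $|j|\ge2n$.
Averaging over the $\theta_j$ gives the exact mean value of every trigonometric polynomial of degree less than $3n$.
Hence $UP=P$, and the moduli of the coefficients of the samples sum to at most $2+1=3$. It follows that
\[
 \big||f|^2-U(|f|^2)\big|\le(1+3)\cdot6\eta\le\eps\quad\text{on }I .
\]
Use this formula on every interval, assigning each division point to one of its two intervals.
The number of samples is at most $1104\,d\cdot3n=O(d\log(1/\eps))$.
\end{proof}

\section{Optimal Errors in Spline Spaces with Integer Knots}

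\subsection{Lower Bounds for Linear Reconstruction}

Both lower bounds start from the polarization identity $4fg=\sum_{j=0}^3\ii^j|f+\ii^j\overline g|^2$.
After normalizing $f$ and $g$, we see that \eqref{eq:def} implies
\begin{equation}\label{eq:polar}
 \Big\|fg-\sum_{n=1}^Nf(x_n)g(x_n)S_n\Big\|\le4\eps\|f\|\,\|g\|,\qquad f,g\in\cW .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be the largest integer such that
\begin{equation}\label{eq:m}
 8\eps\,m(m+1)(12m)^{2m}<1 .
\end{equation}
Then $m\sim\frac12\log(1/\eps)/\log\log(1/\eps)$ as $\eps\to0$.
Let $p$ be any positive integer and put $k=2mp$, so that $d=k+m\le3mp$.
It suffices to prove that $N\ge pm(m+1)$, since this gives $N\ge(m+1)d/3$.

Marsden's identity \cite[Chapter IX]{dB} states that
\[
 (x-y)^m=\sum_{n\in\bbZ}\psi_n(y)\varphi_m(x-n),\qquad \psi_n(y)=\prod_{\nu=1}^m(n+\nu-y).
\]
Let $0\le j<m$ and $0\le l\le m$ be integers.
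Differentiation in $y$ shows that the $n$-th B-spline coefficient of $(x-j)^l$ is an average of products of $l$ of the numbers $n+\nu-j$.
Since $\psi_n(j)=0$ for $j-m\le n<j$, we also have $(x-j)_+^m=\sum_{n\ge j}\psi_n(j)\varphi_m(x-n)$.

In these expansions, keep only the terms with $-m\le n<m$.
We get splines $u_j$ and $v_{j,l}$, supported in $[-m,2m]$, such that
\[
 u_j(x)=(x-j)_+^m,\qquad v_{j,l}(x)=(x-j)^l,\qquad 0\le x\le m .
\]
Their B-spline coefficients have modulus at most $(2m)^m$, and translates by different multiples of $2m$ involve disjoint sets of B-splines.
For a real array $b=(b_{q,j,l})$ with $0\le q<p$, define
\[
 h_b=\sum_{j,l}\Big(\sum_qb_{q,j,l}\,u_j(\cdot-2mq)\Big)\Big(\sum_qv_{j,l}(\cdot-2mq)\Big).
\]
This function depends linearly on $b$, and
\begin{equation}\label{eq:hb}
 h_b(2mq+x)=\sum_{j,l}b_{q,j,l}(x-j)_+^{m+l},\qquad 0\le x\le m .
\end{equation}

Assume that $N<pm(m+1)$.
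Then there is an array with $\max|b_{q,j,l}|=1$ such that $h_b$ vanishes at all sampling points.
The B-splines are nonnegative and sum to $1$, so \eqref{eq:polar} gives
\[
 \|h_b\|\le4\eps\,m(m+1)(2m)^{2m}.
\]
On the other hand, let $P$ be a polynomial of degree at most $2m$ with $|P|\le1$ on $[0,1]$.
Bernstein's growth estimate gives $|P|\le(3+\sqrt8)^{2m}\le36^m$ on the unit disc.
So the Taylor coefficients of $P$ at $0$, and likewise at $1$, have modulus at most $36^m$.
By \eqref{eq:hb}, each $b_{q,j,l}$ is such a Taylor coefficient of a polynomial piece of $h_b$, or a difference of two of them.
Hence $1\le2\cdot36^m\|h_b\|$, which contradicts \eqref{eq:m}.
\end{proof}

We turn to Theorem~\ref{thm:rate}. Write $\langle\xi\rangle=\dist(\xi,\bbZ)$, and put
\[
 w(0)=1,\qquad w(\xi)=\langle\xi\rangle/|\xi|\quad(\xi\ne0).
\]
Roughly speaking, a bounded spline in $W_m$ has size at most $w(\xi)^m$ at the frequency $\xi$.
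The next lemma explains where $\rho$ comes from.

\begin{Lemma}\label{lem:rho}
For all real $\xi$ and $\eta$, we have $w(\xi)w(\eta)\le\rho(2|\xi+\eta|)$.
\end{Lemma}

\begin{proof}
The function $w$ is even, equals $1$ on $[0,1/2]$, and increases on $[n,n+1/2]$ for each integer $n\ge1$.
Since $\rho$ is nonincreasing, we may assume that
\[
 2\xi=2a-1+s,\qquad 2\eta=2b-1+t,
\]
with integers $a\ge b\ge1$ and $0\le s,t<1$.
Put $n=a+b-1$. Then $D=2(\xi+\eta)=2n+s+t$ lies in $[2n,2n+2)$, and
\[
 F:=w(\xi)w(\eta)=\frac{1-s}{2a-1+s}\cdot\frac{1-t}{2b-1+t}.
\]
There is nothing to prove unless $F>1/(2n+1)$.
As $(2a-1)(2b-1)=2n-1+4(a-1)(b-1)$, this forces $b=1$ and $a=n$.

If $n=1$, we use that $\log w(\xi)=\log(1-\xi)-\log\xi$ is strictly concave on $[1/2,1)$.
This gives $F\le w(D/4)^2=((4-D)/D)^2$.

If $n\ge2$, put $A=1-s$ and $B=2n-1+s$. From $F>1/(2n+1)$ we get
\[
 \frac{1+t}A+\frac{1-t}B<\frac{(2n+2)(1-t)}B\le\frac{2n+2}{2n-1}\le2 .
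\]
Therefore
\[
 (A-t)B(1+t)-A(1-t)(B+t)=tAB\Big(2-\frac{1+t}A-\frac{1-t}B\Big)\ge0 .
\]
This says that $F\le(A-t)/(B+t)=(2n+1-D)/(D-1)$.
\end{proof}

Put $M=m+1$. For $\xi\notin\bbZ$, consider Schoenberg's exponential spline \cite{Sch} in the normalization
\[
 \Phi_\xi(x)=\sum_{\alpha\in\xi+\bbZ}\Big(\frac{\langle\xi\rangle}\alpha\Big)^Me^{2\pi\ii\alpha x}.
\]
By the Poisson summation formula, it is a multiple of $\sum_ne^{2\pi\ii n\xi}\varphi_m(x-n)$. So $\Phi_\xi\in W_m$. Moreover,
\begin{equation}\label{eq:Phi}
 |\Phi_\xi(x)|\le\sum_{\alpha\in\xi+\bbZ}w(\alpha)^2=\frac{\pi^2\langle\xi\rangle^2}{\sin^2\pi\xi}<3 .
\end{equation}
The product $\Phi_\xi\Phi_{\theta-\xi}$ has all its frequencies in $\theta+\bbZ$.
We show that combinations of such products can isolate a given low frequency at a controlled cost.

\begin{Lemma}\label{lem:isolate}
Let $D'>0$ be rational and let $\theta_0\in(0,1)$ be transcendental.
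There are a neighbourhood $U$ of $\theta_0$ and constants $C$ and $m_0$ with the following property.
If $\theta\in U$, $m\ge m_0$, $\Omega\in\theta+\bbZ$ and $|\Omega|<D'/2$, then there is a finite sum
\[
 h_\Omega=\sum_jb_j\Phi_{\xi_j}\Phi_{\theta-\xi_j},\qquad \sum_j|b_j|\le C\rho(D')^{-M},
\]
whose coefficient is $1$ at the frequency $\Omega$ and $0$ at all other frequencies in $(-D'/2,D'/2)$.
\end{Lemma}

\begin{proof}
Write $\Omega_n=\theta+n$. The coefficient of $\Phi_\xi\Phi_{\theta-\xi}$ at the frequency $\Omega_n$ is
\[
 c_n(\xi)=\sum_{\alpha\in\xi+\bbZ}\Big(\frac{\langle\xi\rangle\langle\theta-\xi\rangle}{\alpha(\Omega_n-\alpha)}\Big)^M .
\]
Lemma~\ref{lem:rho} and \eqref{eq:Phi} give
\begin{equation}\label{eq:cn}
 |c_n(\xi)|\le3\rho(2|\Omega_n|)^{M-2}.
\end{equation}
We consider only the finitely many $n$ with $|\Omega_n|<D'/2$.
Call such an index \emph{exceptional} if $1<|\Omega_n|<3-\sqrt3$, and \emph{ordinary} otherwise.
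Since $3-\sqrt3<3/2$, at most one index is exceptional.
These sets of indices do not change for $\theta$ near $\theta_0$.
All limits below are taken as $m\to\infty$ and $\theta\to\theta_0$ independently.

For $\alpha\in\frac12+\bbZ$, put
\[
 \lambda_{n,\alpha}=\frac{|\theta-1/2|}{2\alpha(\Omega_n-\alpha)},\qquad\text{so that}\qquad
 |\lambda_{n,\alpha}|=w(\alpha)w(\Omega_n-\alpha).
\]
Let $s\ge0$ be a fixed integer and $\xi_s=\frac12+\frac sM$. For large $M$ and $\theta$ near $\theta_0$,
\begin{equation}\label{eq:expand}
 c_n(\xi_s)=\sum_{\alpha\in\frac12+\bbZ}\lambda_{n,\alpha}^M
 \left[\frac{\big(1-\frac{2s}M\big)\big(1-\frac s{M(\theta-1/2)}\big)}
 {\big(1+\frac s{M\alpha}\big)\big(1-\frac s{M(\Omega_n-\alpha)}\big)}\right]^M .
\end{equation}
The $M$-th power of the bracket is bounded uniformly in $\alpha$, $M$ and $\theta$. Also, $\lambda_{n,\alpha}=O(\alpha^{-2})$.

\emph{Ordinary indices.}
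Since $\theta_0$ is irrational, the numbers $|\alpha(\theta_0+n-\alpha)|$, $\alpha\in\frac12+\bbZ$, are distinct.
So there is a unique $\alpha_n$ which maximizes $|\lambda_{n,\alpha}|$, and it is the same for all $\theta$ near $\theta_0$.
Put $\lambda_n=\lambda_{n,\alpha_n}$. We have
\begin{equation}\label{eq:lambda}
 |\lambda_n|\ge\rho(2|\Omega_n|)\ge\rho(D').
\end{equation}
Indeed, by symmetry let $\Omega_n>0$. If $\Omega_n<1$, then $\alpha=\frac12$ gives the value $1$.
If $p<\Omega_n<p+1$ with an integer $p\ge1$, then $\alpha=p+\frac12$ and $\alpha=\frac12$ give the values
\[
 \frac1{2p+1}\qquad\text{and}\qquad\frac{|2p+1-2\Omega_n|}{2\Omega_n-1}.
\]
This proves \eqref{eq:lambda}, because $\rho(2\Omega_n)=1/3$ when $p=1$ and $n$ is ordinary.

The term with $\alpha=\alpha_n$ dominates in \eqref{eq:expand}. Hence
\begin{equation}\label{eq:limit}
 \frac{c_n(\xi_s)}{\lambda_n^M}\to e^{s\kappa_n},\qquad
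 \kappa_n=-2-\frac1{\theta_0-1/2}-\frac1{\alpha_n}+\frac1{\theta_0+n-\alpha_n}.
\end{equation}
The real numbers $\kappa_n$ are distinct.
In fact, as $\theta_0$ is transcendental, $\kappa_n=\kappa_{n'}$ would be an identity between rational functions of $\theta_0$.
This gives $\alpha_n=\alpha_{n'}$ and $n-\alpha_n=n'-\alpha_{n'}$, so that $n=n'$.

\emph{The exceptional index.}
If $n$ is exceptional, put $\xi_*=\Omega_n/2$ and
\[
 \lambda_n=w(\xi_*)^2=\rho(2|\Omega_n|)>1/3 .
\]
Then \eqref{eq:lambda} holds again. Since $\xi_*^2<1/2$, we have
\begin{equation}\label{eq:exc1}
 \frac{c_n(\xi_*)}{\lambda_n^M}=\sum_{a\in\bbZ}\Big(\frac{\xi_*^2}{\xi_*^2-a^2}\Big)^M\to1 .
\end{equation}
Moreover, $|\lambda_{n,\alpha}|<\lambda_n$ for every $\alpha\in\frac12+\bbZ$.
To see this, let $\Omega_n>0$ by symmetry.
For $\alpha=\frac12$, use the strict concavity of $\log w$ on $[1/2,1)$.
For any other $\alpha$, one of $|\alpha|$ and $|\Omega_n-\alpha|$ is at least $3/2$, so $|\lambda_{n,\alpha}|\le1/3$.
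Now \eqref{eq:expand} gives
\begin{equation}\label{eq:exc2}
 c_n(\xi_s)/\lambda_n^M\to0 .
\end{equation}

\emph{Conclusion.}
Let $q$ be the number of ordinary indices.
Form the square matrix $(c_n(\xi)/\lambda_n^M)$, where $\xi$ runs over $\xi_0,\dots,\xi_{q-1}$, together with $\xi_*$ if there is an exceptional index.
Its entries are bounded, by \eqref{eq:cn} and \eqref{eq:lambda}.
By \eqref{eq:limit}, \eqref{eq:exc1} and \eqref{eq:exc2}, its determinant tends, up to sign, to the Vandermonde determinant of the distinct numbers $e^{\kappa_n}$.
So its inverse is bounded for large $m$ and $\theta$ near $\theta_0$.
In view of \eqref{eq:lambda}, the linear system for the $b_j$ has a solution with the required bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
Fix a rational $D'>D$.
The neighbourhoods given by Lemma~\ref{lem:isolate} cover an open subset of $(0,1)$ of full measure.
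In this set, choose a finite union $\Theta$ of compact intervals so large that
\[
 \Lambda=(\Theta+\bbZ)\cap(-D'/2,D'/2)
\]
has measure $D''>D$. By compactness, the lemma holds for all $\theta\in\Theta$ with the same $C$ and $m_0$.
Let $m\ge m_0$ and $\Lambda_k=\Lambda\cap k^{-1}\bbZ$. Then $\#\Lambda_k/k\to D''$.

We finish with an averaging argument which is standard in the theory of widths \cite{Pi}.
The functions $u_\Omega(x)=e^{2\pi\ii\Omega x}$, $\Omega\in k^{-1}\bbZ$, are orthonormal in $L^2([0,k],dx/k)$.
Let $P$ be the orthogonal projection onto the span of those with $\Omega\in\Lambda_k$.
Then $Ph_\Omega=u_\Omega$ for $\Omega\in\Lambda_k$.

Suppose that \eqref{eq:def} holds for $W_m|_{[0,k]}$ with $N\le Dk$, and let $Y$ be the span of the functions $PS_n$.
By \eqref{eq:polar} and \eqref{eq:Phi},
\[
 \dist(u_\Omega,Y)\le36\,C\eps\,\rho(D')^{-M},\qquad\Omega\in\Lambda_k .
\]
On the other hand, Parseval's identity gives
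\[
 \sum_{\Omega\in\Lambda_k}\dist(u_\Omega,Y)^2=\#\Lambda_k-\dim Y\ge\#\Lambda_k-Dk .
\]
Letting $k\to\infty$, we obtain
\[
 \underline e_m(D)\ge\frac{\sqrt{1-D/D''}}{36\,C}\,\rho(D')^{m+1},\qquad m\ge m_0 .
\]
Since $D'$ can be arbitrarily close to $D$, it follows that $\liminf_m\underline e_m(D)^{1/m}\ge\rho(D)$.
If $D<2$, the choice $D'=2$ proves the last assertion of the theorem.
\end{proof}

\subsection{A Reconstruction Formula with the Optimal Rate}

On the whole line, the rate $\rho(D)$ is attained by equally spaced samples and a kernel which does not depend on $m$.
We write $\hat f(\xi)=\int f(x)e^{-2\pi\ii x\xi}dx$, extended to tempered distributions, and $\|\cdot\|_\infty$ for the supremum norm on $\bbR$.

\begin{Theorem}\label{thm:line}
Let $D>2$ and $\gamma>\rho(D)$. Choose $0<\delta\le1/8$ such that
\[
 \gamma_1:=\rho(D-6\delta)+24\delta<\gamma .
\]
Let $\hat S$ be a smooth function, supported in $(-D/2,D/2)$, which equals $1/D$ for $|\xi|\le(D-\delta)/2$.
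Then for all sufficiently large $m$ and every bounded $f\in W_m$,
\[
 \Big\||f|^2-\sum_{n\in\bbZ}|f(n/D)|^2S(\cdot-n/D)\Big\|_\infty\le\gamma^m\|f\|_\infty^2 .
\]
\end{Theorem}

\begin{proof}
Let $\|f\|_\infty\le1$ and $m\ge2$. The constants $C$ below do not depend on $f$, $m$ or $j$.
Take $\chi\in C_c^\infty(-\delta,\delta)$ such that the functions $\chi_j=\chi(\cdot-j\delta)$, $j\in\bbZ$, sum to $1$.
Define $f_j$ by $\hat f_j=\chi_j\hat f$.

Let $n_j$ be an integer nearest to $j\delta$, with $n_j=0$ if $|j\delta|\le1/2$.
Put $q_j(\xi)=1-n_j/\xi$, where $q_j=1$ if $n_j=0$.
Since $f^{(m+1)}$ is a measure supported on $\bbZ$, the distribution $\xi^{m+1}\hat f(\xi)$ has period $1$. Hence
\[
 \hat f_j=\chi_j\,q_j^{m+1}\,\hat f(\cdot-n_j).
\]
So $f_j$ is the convolution of $e^{2\pi\ii n_jx}f(x)$ with the kernel $K_j$ given by $\hat K_j=\chi_jq_j^{m+1}$.

Let $w_j$ be the maximum of $|q_j|$ on $[j\delta-\delta,j\delta+\delta]$.
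If $n_j\ne0$, then $|n_j|\le2|j\delta|$, and $|\xi|\ge\frac34|j\delta|$ on this interval.
It follows that $|q_j'|\le8$ there and that $w_j\le1/|j\delta|$. Therefore
\[
 w_j\le w(j\delta)+8\delta\quad(j\in\bbZ),\qquad \sum_jw_j^2<\infty .
\]
The inequality $\|K\|_{L^1}\le C(\|\hat K\|_{L^2}+\|(\hat K)'\|_{L^2})$ now gives
\[
 \|f_j\|_\infty\le Cm\,w_j^m .
\]
In particular, $f=\sum_jf_j$ with absolute and uniform convergence.

Write $|f|^2=\sum_{j,l}f_j\overline{f_l}=h_1+h_2$, where $h_1$ collects the terms with $|j-l|\delta\le D/2-3\delta$.
The spectrum of $f_j\overline{f_l}$ lies within $2\delta$ of $(j-l)\delta$.
So $h_1$ is bounded and has spectrum in $[-D/2+\delta,D/2-\delta]$.
The Schwartz function $y\mapsto h_1(y)S(x-y)$ then has spectrum in $(-D,D)$, and Poisson summation gives
\[
 \sum_nh_1(n/D)S(x-n/D)=D\,(h_1*S)(x)=h_1(x).
\]
For the remaining pairs $(j,l)$, Lemma~\ref{lem:rho} yields
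\[
 w_jw_l\le w(j\delta)w(-l\delta)+24\delta\le\gamma_1 .
\]
Hence $\|h_2\|_\infty\le Cm^2\gamma_1^{m-2}\sum_{j,l}w_j^2w_l^2$.
Since $\sum_n|S(x-n/D)|$ is bounded, the reconstruction error is at most $Cm^2\gamma_1^{m-2}$.
This is less than $\gamma^m$ for large $m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
The choice $S_n=0$ shows that $e_N\le1$, which settles the case $D\le2$.
Let $D>2$ and $\gamma>\rho(D)$, and choose $D_1\in(2,D)$ with $\rho(D_1)<\gamma$.
Fix $m$ so large that Theorem~\ref{thm:line} applies with $D_1$ and $\gamma$, and let $S$ be the corresponding kernel.

Let $f=\sum_{n=-m}^{k-1}c_n\varphi_m(\cdot-n)$ satisfy $|f|\le1$ on $[0,k]$.
By the local linear independence of B-splines, $|c_n|\le A_m$, where $A_m\ge1$ depends only on $m$.
Choose an integer $L\ge(m+1)A_m$, independent of $k$, such that
\[
 \sum_{|n/D_1-x|>L}|S(x-n/D_1)|\le\gamma^m,\qquad x\in\bbR .
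\]
For $k>6L$, put
\[
 \tau(x)=\min\{1,\dist(x,\bbR\setminus[0,k])/L\},\qquad
 g=\sum_n\tau(n)c_n\varphi_m(\cdot-n).
\]
Since $\varphi_m(x-n)\ne0$ only if $0<x-n<m+1$, we have $|g-\tau f|\le(m+1)A_m/L\le1$.
So $\|g\|_\infty\le2$. Also, $g=f$ on $[2L,k-2L]$.
Apply Theorem~\ref{thm:line} to $g$ and discard the distant samples. For $3L\le x\le k-3L$, this gives
\[
 \Big||f(x)|^2-\sum_{|n/D_1-x|\le L}|f(n/D_1)|^2S(x-n/D_1)\Big|\le8\gamma^m .
\]
On each of the remaining $6L$ unit intervals, $|f|^2$ is a polynomial of degree at most $2m$, and we recover it exactly from $2m+1$ samples.

Altogether we use at most $D_1k+1+6L(2m+1)$ points, which is less than $\lfloor Dk\rfloor$ for large $k$.
Thus $\overline e_m(D)\le8\gamma^m$ for all large $m$.
Letting $\gamma$ decrease to $\rho(D)$, we get $\limsup_m\overline e_m(D)^{1/m}\le\rho(D)$.
\end{proof}

\end{document}
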